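# A Sample-Path Proof for the Online Loop-free Stochastic Shortest-Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the loop-free stochastic shortest-path problem with adversarial rewards and bandit feedback. Neu, György and Szepesvári (2010) place a bandit algorithm with regret bound $\rho_B$ in each state. Their main theorem bounds the resulting regret by $L(L+1)\rho_B/(2\alpha)$, where $L$ is the length of an episode and $\alpha$ is a lower bound on the probability of visiting any state. We prove this theorem, for the same algorithm and with the same constant, from one independence observation and one telescoping sum. The proof needs no auxiliary lemmas, value functions or estimates of them. After a one-line change to the algorithm, it also gives regret $\mathcal{O}(L^2\sqrt{T|\mathcal{A}|/\alpha})$ for $T$ episodes and action set $\mathcal{A}$, with no logarithmic factor.

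## 1 Introduction

Suppose that packets are sent, one after another, through several stages of unreliable relays. Each relay chooses a transmission mode, which determines the distribution of the next relay. These distributions are known. The payoff of a transmission, however, changes unpredictably, and it is seen only when the transmission is made. A natural design lets each relay run its own bandit algorithm and credits it with the payoff collected from that relay onward. One would like the relays together to do almost as well as the best fixed routing rule.

This is an instance of the *online loop-free stochastic shortest-path (O-SSP) problem* of Neu et al. (2010), and their main result, Theorem 4, justifies a suitably weighted version of the design. Their proof first fixes an optimal deterministic policy and decomposes the regret in terms of the agent's action-value functions (their Lemma 1). It replaces these functions by unbiased estimates (their equation 9). It then returns to the true values, reweighted and restricted to the random times at which a state is visited (their equations 7 and 10). Finally, it applies the guarantee of the bandit algorithm to this sum through their Lemma 2.

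In this paper we show that the passage between true and estimated values can be avoided. If all the randomness of an episode is drawn in advance, then every action in every state has a realized return, and each local algorithm plays an ordinary bandit game on these returns. The importance weight is independent of the returns, so it factors out of the local regret as the constant $\alpha$. What remains telescopes along the path of any competing policy. This proves the theorem (Theorem 1 below).

Two further results complete the picture, and neither is used in the proof of Theorem 1. The first concerns the rate $\mathcal{O}(L^2\sqrt{T|\mathcal{A}|/\alpha})$ in the abstract of Neu et al. (2010). Their Theorem 4 has $1/\alpha$ outside the square root, while their Theorem 6, whose proof is deferred, has an extra factor $\sqrt{\ln|\mathcal{A}|}$. We obtain the stated rate by rounding the weights at random (Theorem 2). The second shows that the bandit guarantee in the main theorem has to cover non-oblivious opponents (Proposition 3).

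The argument owes several ideas to earlier work. The plan of bounding a local regret in each state and adding the bounds along the competing policy is due to Even-Dar et al. (2009), and in the bandit case to Neu et al. (2010). Our telescoping sum is a sample-path form of the performance difference lemma of Kakade and Langford (2002). Evaluating different policies on the same pre-drawn transitions is a standard device, used for example by Ng and Jordan (2000). Zadrozny et al. (2003) replace importance weights by rejection sampling in order to use a learner as a black box, and related constructions for bandits appear in Li et al. (2011) and Schneider and Zimmert (2023). Our contribution is to carry out the whole reduction on realized returns, which removes its estimation step.

Among later analyses of per-state learners, the shortest we know is that of Jonckheere et al. (2025), who follow Shani et al. (2020). It assumes an oracle for exact value functions, so it does not address bandit feedback. Luo et al. (2021) handle bandit feedback without assuming $\alpha>0$, using exponential weights, exploration bonuses and bounds on several bias terms. Kash et al. (2024) give a black-box reduction for discounted problems, which requires slowly changing bandit algorithms.

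A second line of work optimizes over occupancy measures. In this way Zimin and Neu (2013) obtain regret $\widetilde{\mathcal{O}}(\sqrt{L|\mathcal{X}||\mathcal{A}|T})$ on a state space $\mathcal{X}$, and Li and Tsuchiya (2026) reach the minimax rate for unknown transitions, up to logarithmic factors. These guarantees do not depend on $\alpha$, and we claim no improvement on them. They concern specific algorithms that solve a convex program in every episode, and they do not yield the reduction to an arbitrary bandit algorithm proved here.

## 2 Problem definition

The finite state space $\mathcal{X}$ is partitioned into layers $\mathcal{X}_0,\ldots,\mathcal{X}_L$, with $\mathcal{X}_0=\{x_0\}$ and $\mathcal{X}_L=\{x_L\}$. Each state $x\neq x_L$ has a nonempty set of actions $\mathcal{A}(x)$, contained in a finite set $\mathcal{A}$. Taking action $a$ in $x\in\mathcal{X}_l$ leads to a state of $\mathcal{X}_{l+1}$ drawn from a known distribution $P(\cdot|x,a)$. An episode is a walk from $x_0$ to $x_L$. In episode $t$ the pair $(x,a)$ pays $r_t(x,a)\in[0,1]$. The functions $r_1,\ldots,r_T$ are arbitrary but fixed beforehand, and the agent sees only the rewards that it collects.

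A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal{A}(x)$ to each $x\ne x_L$. Let $\mu_\pi(x)$ be the probability that $\pi$ visits $x$. These probabilities sum to one over each layer and can be computed from $P$ by a forward pass. We assume throughout that, for some $\alpha>0$,
$$\mu_\pi(x)\ge\alpha\qquad\text{for all states }x\text{ and all policies }\pi .$$

Let $R_T^\pi$ and $\hat R_T$ be the expected total rewards of $\pi$ and of the agent over $T$ episodes. The regret of the agent is
$$\hat L_T=\sup_\pi R_T^\pi-\hat R_T .$$
Random variables are set in boldface. In episode $t$, *the past* means everything drawn in episodes $1,\ldots,t-1$.

## 3 Sequential prediction with bandit feedback

In round $t$ of a bandit game, an algorithm $B$ draws an action $\mathbf{a}_t$ from a distribution determined by its earlier actions and observations. An opponent chooses a reward vector $\mathbf{g}_t$ with entries in $[0,1]$, and $B$ observes $\mathbf{g}_t(\mathbf{a}_t)$. The opponent may randomize and may use the past, but $\mathbf{g}_t$ and $\mathbf{a}_t$ must be independent given the past. We say that $B$ *has regret bound* $\rho_B(T,\mathcal{A})$ if, in every such game with at most $|\mathcal{A}|$ actions,
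$$\sum_{t=1}^T\mathbb{E}\big[\mathbf{g}_t(a)-\mathbf{g}_t(\mathbf{a}_t)\big]\le\rho_B(T,\mathcal{A})\qquad\text{for every action }a. \tag{1}$$

For example, Tsallis-INF, a version of the algorithm of Audibert and Bubeck (2009), satisfies (1) for all $T$ simultaneously with $\rho_B(T,\mathcal{A})=c\sqrt{T|\mathcal{A}|}$, where $c$ is an absolute constant (Zimmert and Seldin, 2021, Theorem 1). We use this fact only to turn our general bounds into explicit rates.

Neu et al. (2010) also apply their bandit guarantee to opponents that use the past. Their Lemma 2 asserts that it suffices to check the guarantee against *oblivious* opponents, which fix all rewards in advance. Section 5 shows that the main theorem is false under that weaker hypothesis. Thus (1) has to be understood as stated here, a form in which the standard algorithms satisfy it.

## 4 Bandit O-SSP

The algorithm runs one copy of $B$ in each state and rewards it with the weighted return from that state.

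**Algorithm 1** Algorithm for the bandit O-SSP (Neu et al., 2010).

1. Start a copy $B(x)$ of $B$ on $\mathcal{A}(x)$ for each $x\neq x_L$.
2. In episode $t=1,\ldots,T$:
   - (a) Let $\boldsymbol{\pi}_t(\cdot|x)$ be the current distribution of $B(x)$. Draw $\mathbf{a}_t(x)\sim\boldsymbol{\pi}_t(\cdot|x)$ independently for each $x$.
   - (b) Walk from $x_0$ to $x_L$, taking action $\mathbf{a}_t(x)$ in each visited state $x$.
   - (c) Set $\mathbf{w}_t(x)=\alpha/\mu_{\boldsymbol{\pi}_t}(x)$ if $x$ was visited, and $\mathbf{w}_t(x)=0$ otherwise.
   - (d) For each visited $x\in\mathcal{X}_l$ with $l<L$, give $B(x)$ the reward $\mathbf{w}_t(x)\mathbf{G}_t(x)/(L-l)$, where $\mathbf{G}_t(x)$ is the total reward collected from $x$ onward. Give all other copies the reward $0$.

This is Algorithm 2 of Neu et al. (2010), with the reward range $[0,(L-l)/\alpha]$ rescaled to $[0,1]$. They write the feedback as a vector, whose entry at the chosen action is the reward divided by the probability of that action and whose other entries are zero. We leave the formation of this vector to $B$. In an unvisited state the vector is zero, whichever action was drawn.

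**Theorem 1** *If $B$ has regret bound $\rho_B(T,\mathcal{A})$, then Algorithm 1 satisfies*
$$\hat L_T\le\frac{L(L+1)}{2\alpha}\,\rho_B(T,\mathcal{A}).$$

**Remark:** With $\rho_B(T,\mathcal{A})=c\sqrt{T|\mathcal{A}|}$, the regret is $\mathcal{O}(L^2\sqrt{T|\mathcal{A}|}/\alpha)$.

**Proof:** No state is visited twice in an episode. We may therefore suppose that a successor $\mathbf{s}_t(x,a)\sim P(\cdot|x,a)$ is drawn independently for every pair $(x,a)$ at the start of episode $t$, and that the agent follows these successors. The return then makes sense from every state, visited or not: put $\mathbf{G}_t(x_L)=0$ and
$$\mathbf{G}_t(x,a)=r_t(x,a)+\mathbf{G}_t(\mathbf{s}_t(x,a)),\qquad \mathbf{G}_t(x)=\mathbf{G}_t(x,\mathbf{a}_t(x)). \tag{2}$$

Fix $x\in\mathcal{X}_l$ with $l<L$, and condition on the past. The weight $\mathbf{w}_t(x)$ lies in $[0,1]$, has mean $\alpha$, and depends only on the draws in layers before $l$. The vector $\mathbf{G}_t(x,\cdot)$ has entries in $[0,L-l]$ and depends only on $\mathbf{s}_t(x,\cdot)$ and the draws in layers after $l$. Hence $\mathbf{w}_t(x)$, $\mathbf{a}_t(x)$ and $\mathbf{G}_t(x,\cdot)$ are independent given the past. In particular, $B(x)$ plays a bandit game with reward vectors $\mathbf{w}_t(x)\mathbf{G}_t(x,\cdot)/(L-l)$. Using the independence and then (1), we get for every $a\in\mathcal{A}(x)$
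$$\alpha\sum_{t=1}^T\mathbb{E}\big[\mathbf{G}_t(x,a)-\mathbf{G}_t(x)\big]
=\sum_{t=1}^T\mathbb{E}\big[\mathbf{w}_t(x)\big(\mathbf{G}_t(x,a)-\mathbf{G}_t(x)\big)\big]
\le (L-l)\,\rho_B(T,\mathcal{A}). \tag{3}$$

Now let any policy $\pi$ walk through the same successors in episode $t$. That is, let $\mathbf{y}_0=x_0$, draw $\mathbf{b}_l\sim\pi(\cdot|\mathbf{y}_l)$ with fresh randomness, and let $\mathbf{y}_{l+1}=\mathbf{s}_t(\mathbf{y}_l,\mathbf{b}_l)$. By (2) we have $r_t(\mathbf{y}_l,\mathbf{b}_l)=\mathbf{G}_t(\mathbf{y}_l,\mathbf{b}_l)-\mathbf{G}_t(\mathbf{y}_{l+1})$, so
$$\sum_{l=0}^{L-1}r_t(\mathbf{y}_l,\mathbf{b}_l)-\mathbf{G}_t(x_0)=\sum_{l=0}^{L-1}\big(\mathbf{G}_t(\mathbf{y}_l,\mathbf{b}_l)-\mathbf{G}_t(\mathbf{y}_l)\big). \tag{4}$$
Take expectations and sum over $t$. The left side becomes $R_T^\pi-\hat R_T$. The pair $(\mathbf{y}_l,\mathbf{b}_l)$ depends only on the fresh randomness and on the successors drawn in layers before $l$. It is therefore independent of the returns in layer $l$, and its distribution is the same for all $t$. Averaging (3) over this distribution bounds the contribution of the $l$th term on the right by $(L-l)\rho_B(T,\mathcal{A})/\alpha$. These bounds add up to $L(L+1)\rho_B(T,\mathcal{A})/(2\alpha)$. ■

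The proof also allows each state to use its own constant $\alpha(x)=\min_\pi\mu_\pi(x)$ in step (c). State $x$ then contributes at most $\mu_\pi(x)L\rho_B(T,\mathcal{A})/\alpha(x)$. This gives $\hat L_T\le\kappa L|\mathcal{X}|\rho_B(T,\mathcal{A})$ with $\kappa=\max_{x,\pi}\mu_\pi(x)/\alpha(x)$, which is Theorem 5 of Neu et al. (2010).

Inequality (3) is wasteful when $\alpha$ is small: it charges $B(x)$ for $T$ full rounds, although their expected total weight is only $\alpha T$. To avoid this, replace step (d) by the following.

- (d′) For each $x\in\mathcal{X}_l$ with $l<L$, toss a fresh coin $\mathbf{z}_t(x)\in\{0,1\}$ with mean $\mathbf{w}_t(x)$. If $\mathbf{z}_t(x)=1$, give $B(x)$ the reward $\mathbf{G}_t(x)/(L-l)$. Otherwise discard the round and leave $B(x)$ as it was before the episode.

**Theorem 2** *Suppose that $B$ satisfies (1) for all horizons simultaneously, and that $\rho_B(\cdot,\mathcal{A})$ is nonnegative and concave on $[0,\infty)$. Then Algorithm 1 with step (d′) satisfies*
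$$\hat L_T\le\frac{L(L+1)}{2\alpha}\,\rho_B(\alpha T,\mathcal{A}).$$

**Remark:** With Tsallis-INF as $B$, this reads
$$\hat L_T\le\frac{c\,L(L+1)}{2}\sqrt{\frac{T|\mathcal{A}|}{\alpha}} .$$

**Proof:** Fix $x\in\mathcal{X}_l$. Given the past, $\mathbf{z}_t(x)$, $\mathbf{a}_t(x)$ and $\mathbf{G}_t(x,\cdot)$ are independent as before, and $\mathbf{z}_t(x)=1$ with probability $\alpha$. Since this probability is constant, the coins tossed for $x$ after episode $t$ are independent of the first $t$ episodes. Conditioning on all of $\mathbf{z}_1(x),\ldots,\mathbf{z}_T(x)$ therefore does not change the distribution of $(\mathbf{a}_t(x),\mathbf{G}_t(x,\cdot))$ given the past. Under this conditioning, $B(x)$ plays a bandit game of fixed length $\mathbf{N}=\sum_t\mathbf{z}_t(x)$. By (1) and Jensen's inequality,
$$\sum_{t=1}^T\mathbb{E}\big[\mathbf{z}_t(x)\big(\mathbf{G}_t(x,a)-\mathbf{G}_t(x)\big)\big]\le(L-l)\,\mathbb{E}[\rho_B(\mathbf{N},\mathcal{A})]\le(L-l)\,\rho_B(\alpha T,\mathcal{A}).$$
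So (3) holds with $\mathbf{z}_t(x)$ in place of $\mathbf{w}_t(x)$ and with $\rho_B(\alpha T,\mathcal{A})$ on the right. The argument based on (4) is unchanged. ■

## 5 Oblivious guarantees do not suffice

This section only explains the form of hypothesis (1). Although the functions $r_t$ are fixed, the weights let a later state learn what an earlier state is doing, and the later state can react.

**Proposition 3** *There are a problem with $L=2$ and $\alpha=1/3$, and a bandit algorithm $B$ with regret $\mathcal{O}(T^{3/4})$ against all oblivious opponents, for which Algorithm 1 has $\hat L_T\ge(0.1-o(1))T$ as $T\to\infty$ through multiples of three.*

**Remark:** Together with Theorem 1, this shows that Lemma 2 of Neu et al. (2010) does not hold for all bandit algorithms. Their bounds for algorithms that satisfy (1) are not affected.

**Proof:** We use two properties of Exp3 (Auer et al., 2002), tuned to the horizon. First, with at most three actions it satisfies (1) with a bound of order $\sqrt T$. (Their Theorem 3.1 is proved by taking expectations in a pathwise inequality, and this applies to any opponent.) Second, the probability of an action that always pays zero never increases, because its weight stays fixed and no other weight decreases.

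Group the rounds into consecutive triples, and define $B$ as follows.

- With two actions, $B$ lets Exp3 choose one action for each triple and reports to it the average reward of the triple.
- With three actions, $B$ follows Exp3, with one exception. If the second reward of a triple equals $1/2$, then $B$ *overrides* the third round: it plays action 3 and reports zero to Exp3. It makes at most $T^{3/4}$ overrides.

Against an oblivious opponent, the regret is $\mathcal{O}(\sqrt T)$ in the first case and at most $\mathcal{O}(\sqrt T)+T^{3/4}$ in the second.

Let $\mathcal{X}_1=\{y,y'\}$, and use the same rewards in all episodes. In $x_0$, actions 1 and 2 pay $0.9$ and $1$, and lead to $y$ with probabilities $1/3$ and $2/3$. State $y$ has three actions paying $1,1,0$, and $y'$ has one action paying $1$. The best policy earns $2$ per episode, so each use of action 1 in $x_0$ costs at least $0.1$.

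First run the algorithm with no limit on overrides. Let $\mathbf{p}_k$ be the probability that Exp3 in $y$ assigns to action 3 at the start of triple $k$. Outside overrides its reward vector is $\mathbf{w}_t(y)(1,1,0)$, and $\mathbf{w}_t(y)$ has conditional mean $1/3$. Its regret bound therefore gives $\sum_k\mathbb{E}[\mathbf{p}_k]=\mathcal{O}(\sqrt T)$.

In the second episode of a triple, the action in $x_0$ is already determined. A visit to $y$ then has weight $1$ under action 1 and weight $1/2$ under action 2, so overrides occur only under action 2. Given the past, the expected total reward of triple $k$ is at least $5.7-3\mathbf{p}_k$ under action 1, and at most $6-(2/3)^2(1-\mathbf{p}_k)$ under action 2. The difference is at least $0.1-4\mathbf{p}_k$.

Exp3 in $x_0$ receives this total divided by $18$. If $\mathbf{M}$ is the number of triples in which it chooses action 2, its regret bound against action 1 gives
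$$0.1\,\mathbb{E}[\mathbf{M}]-4\sum_k\mathbb{E}[\mathbf{p}_k]\le\mathcal{O}(\sqrt T).$$
Thus $\mathbb{E}[\mathbf{M}]=\mathcal{O}(\sqrt T)$, and by Markov's inequality $\mathbf{M}\le T^{3/4}$ with probability $1-o(1)$. On this event the runs with and without the limit coincide, and action 1 is used in $x_0$ in at least $T-3T^{3/4}$ episodes. ■

## 6 Conclusions and future work

Once an episode is sampled in advance, the reduction from the bandit O-SSP problem to multi-armed bandits consists of inequality (3) and identity (4). The argument uses very little about the weights, which is why they can be rounded to give the $1/\sqrt{\alpha}$ dependence without looking inside the bandit algorithm.

Computing the weights requires the transition probabilities, and bounding them requires $\alpha>0$. It would be interesting to know whether either assumption can be removed while keeping both an arbitrary bandit algorithm and a proof of this length.

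## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

Jonckheere, M., Mignacco, C., and Stoltz, G. (2025). Policy optimization via Adv2: Adversarial learning on advantage functions. *Transactions on Machine Learning Research*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

Kash, I. A., Reyzin, L., and Yu, Z. (2024). Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. In *ALT*.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *WSDM*.

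Li, M. and Tsuchiya, T. (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

Luo, H., Wei, C.-Y., and Lee, C.-W. (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In *NeurIPS*.

Neu, G., György, A., and Szepesvári, Cs. (2010). The online loop-free stochastic shortest-path problem. In *COLT*, pages 231–243.

Ng, A. Y. and Jordan, M. I. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*.

Schneider, J. and Zimmert, J. (2023). Optimal cross-learning for contextual bandits with unknown context distributions. In *NeurIPS*.

Shani, L., Efroni, Y., Rosenberg, A., and Mannor, S. (2020). Optimistic policy optimization with bandit feedback. In *ICML*.

Zadrozny, B., Langford, J., and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*.

Zimin, A. and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. In *NIPS*.

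Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49.
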